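# TIGHT ADVERSARIAL GENERALIZATION BOUNDS FOR HYPERGRAPH CONVOLUTIONAL NETWORKS WITH LEARNED HYPEREDGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hypergraph convolutional network (HGCN) that learns its hyperedge weights can have far more such weights than labeled nodes. Existing adversarial generalization bounds for this model assume a smooth adversarial loss, depend on degree imbalance, and grow exponentially with the sum of the step sizes. We remove these three restrictions for two-stream stochastic gradient descent (SGD). We first determine the exact worst-case sensitivity of the propagation operator to its weights, which involves no degrees. We then show that the trained weights lie in a small $\ell_1$ ball. Consider a fixed architecture with fixed norm and weight bounds, $n$ examples, $T$ updates, and hyperedge step size $\xi\le1$ with $\xi T\ge1$. For nodewise losses under feature attacks, the expected gap is

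$$\mathcal O\Big(\tfrac1n\sqrt{\min\{T,n\}\,\min\{\xi T,n\}}\Big),$$

whatever the size of the hypergraph. Arbitrary structural attacks and general readouts cost at most a further factor $\sqrt{\log M}$, where $M$ is the number of hyperedges. A one-layer construction attains the displayed rate up to a constant. For feature attacks, the guaranteed training horizon therefore grows from $\xi T=\mathcal O(\log n)$ to $\xi T=o(n)$, which is optimal.

## 1 INTRODUCTION

HGCNs average node representations over weighted hyperedges (Zhou et al., 2006; Feng et al., 2019). When the weights are trained, the propagation operator itself is fitted to the labels. The question is how long such training can continue before the adversarial training risk stops predicting the adversarial population risk.

Anonymous (2026, Theorems 2 and 3) bound this gap through uniform stability. Their bounds are $\mathcal O(T/n)$ as long as a product of $T$ expansion factors stays bounded. With constant step sizes and fixed smoothness constants the product grows exponentially, so the guarantee ends at $\xi T=\mathcal O(\log n)$. Counting parameters does not repair this when there are more hyperedges than labels.

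We instead control the set of parameters that SGD can reach. The loss is Lipschitz in the largest change of a weight, so each gradient has bounded $\ell_1$ norm over all hyperedges together. Degree normalization also bounds the total influence of all hyperedges on one node. The first fact reduces the dependence on $M$ to a logarithm, and the second removes it.

**Contributions.**

- **Exact operator sensitivity.** Theorem 1 gives the optimal modulus of continuity of the operator in its weights. It replaces the degree-dependent Lipschitz constant of Anonymous (2026) by $1/(2w_{\min})$.
- **Adversarial generalization without smoothness.** Theorem 2 gives square-root growth in the accumulated step size under every attack. Under the earlier assumptions it also implies both earlier bounds. Theorem 3 removes $M$ for feature attacks and support-preserving structural attacks.
- **A matching lower bound.** Theorem 4 attains the rate jointly in $n$, $T$, and $\xi$, including multi-pass training and nonzero feature attacks. It bounds the gap itself. The earlier lower bound concerns uniform stability over a short horizon without attacks.

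## 2 RELATED WORK

**Propagation and stability.** The stability analysis of SGD (Hardt et al., 2016) has been extended to graph convolutions (Verma & Zhang, 2019), adversarial training (Xiao et al., 2022), and their combination (Cao et al., 2025). The closest work is Anonymous (2026), whose model and algorithm we adopt. Nonconvex stability bounds usually need steps of order $1/t$. Ma et al. (2026) permit slower decay for networks that are homogeneous of degree above two, whereas an HGCN is homogeneous of degree zero in its hyperedge weights.

**Capacity bounds.** PAC-Bayes bounds are available for hypergraph networks (Wang et al., 2025) and attacked graph networks (Sun & Lin, 2024; Liang et al., 2026). They do not train a weight for each edge. Covering the whole parameter space, as in Keriven & Viegas (2026), would introduce a term of order $\sqrt{M/n}$ here. Bounding the complexity of only the region reached by SGD is an established idea. Lin et al. (2016) use it for convex losses of linear predictors, and Park et al. (2022) for piecewise strongly convex objectives.

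**Tools.** The function $\tanh(\delta/4)$ is familiar from Hilbert's projective metric (Birkhoff, 1957; Cohen & Fausti, 2023). Lemmas 4 and 5 are versions of known entropy estimates (Carl, 1981; Schütt, 1984; Hinrichs et al., 2017), proved here for completeness. The last step of the lower bound adapts the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015).

## 3 PRELIMINARIES AND FRAMEWORK

### 3.1 Hypergraph and HGCN Architecture

**Hypergraph and notation.** Let $H\in[0,\infty)^{N\times M}$ be an incidence matrix with positive row and column sums, and let $w\in(0,\infty)^M$ be the hyperedge weights. Define

$$d_v=\sum_eH_{ve}w_e,\qquad d_e=\sum_vH_{ve},\qquad q_{ve}=\frac{H_{ve}w_e}{d_v},\qquad \bar q_{ve}=\frac{H_{ve}}{d_e}.$$

Thus $\sum_eq_{ve}=1$ and $\sum_v\bar q_{ve}=1$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. Unsubscripted $c$ and $C$ denote positive universal constants.

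**Layer-wise propagation.** With $D_v=\operatorname{diag}(d_v)$ and $D_e=\operatorname{diag}(d_e)$, the propagation operator is

$$\mathbf P=D_v^{-1/2}H\operatorname{diag}(w)D_e^{-1}H^\top D_v^{-1/2}=\sum_e\mathbf P^e,\qquad \mathbf P^e_{uv}=\sqrt{q_{ue}\bar q_{ue}q_{ve}\bar q_{ve}}.\tag{1}$$

A $K$-layer HGCN sets $X^{(0)}=X$ and $X^{(\ell)}=\sigma(\mathbf PX^{(\ell-1)}W^{(\ell-1)})$. The entrywise activation $\sigma$ may vary between layers. All widths, including the input dimension, are at most $h$. The parameter is $\theta=(W^{(0)},\dots,W^{(K-1)},w)$.

### 3.2 Threat Models and Generalization Objective

The inputs $H,X$ are public. The sample consists of $n$ independent examples $z_i\sim D$, each a node with a label. Every example $z=(v,y)$ has a nonempty, parameter-independent set $\mathcal U_z$ of admissible inputs $a=(H',X')$. Let $\mathcal L_a(\theta,z)=\Phi_z(X^{(K)})$ be the loss, including the readout, on input $a$. The adversarial loss is

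$$\tilde{\mathcal L}(\theta,z)=\sup_{a\in\mathcal U_z}\mathcal L_a(\theta,z).$$

This includes both threats of Anonymous (2026). A *structural attack* changes $H$ by a matrix whose absolute row and column sums are at most $\epsilon_H$. A *feature attack* changes each feature of node $v$ by at most $\epsilon_x$. Joint and all-row attacks are also included. Assuming the usual measurability and integrability, we study

$$\mathrm{Gap}=\Big|\mathbb E\Big[\mathbb E_{z\sim D}\tilde{\mathcal L}(\theta_{T+1},z)-\frac1n\sum_{i=1}^n\tilde{\mathcal L}(\theta_{T+1},z_i)\Big]\Big|.\tag{2}$$

### 3.3 Two-Stream SGD

**Definition 1 (Two-Stream SGD).** *Fix $\theta_1$, a weight decay $\lambda\ge0$, and steps $\eta_t\ge0$, $\xi_t>0$ with $2\lambda\xi_t\le1$. At time $t$, draw an independent uniform index $i_t$. Choose $a_t\in\mathcal U_{z_{i_t}}$ using $\theta_t$, $z_{i_t}$, and independent randomness. Let $(G_t^{(0)},\dots,G_t^{(K-1)},g_t)$ be the gradient of $\mathcal L_{a_t}(\cdot,z_{i_t})$ at $\theta_t$, assumed to exist, and set*

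$$W^{(\ell)}_{t+1}=W^{(\ell)}_t-\eta_tG^{(\ell)}_t,\qquad w_{t+1}=(1-2\lambda\xi_t)w_t-\xi_tg_t.\tag{3}$$

Exact maximizers $a_t$ give the algorithm of Anonymous (2026). Approximate attacks are allowed as well.

### 3.4 Regularity Assumptions B1–B3

- **B1 (Parameter domain).** All iterates lie in $\Theta=\{\theta:\max_\ell\|W^{(\ell)}\|_2\le C_W,\ w\in\Omega\}$, for a fixed convex set $\Omega\subseteq[w_{\min},\infty)^M$ with $w_{\min}>0$.
- **B2 (Lipschitz activation and loss).** We have $\sigma(0)=0$, and one of the following forms holds for all examples and attacks.
  - **(S) Spectral form.** The maps $\sigma$ and $\Phi_z$ are Lipschitz in the spectral norm with constants $v_\sigma$ and $v_W$, and $\|X'\|_2\le C_x$.
  - **(N) Nodewise form.** The scalar function $\sigma$ is $v_\sigma$-Lipschitz. The loss $\Phi_z$ depends only on row $v$ and is $v_W$-Lipschitz in the Euclidean norm. A vector $r_z$ bounds the row norms of every admissible $X'$, and $(\mathbf P(H',w)^Kr_z)_v\le C_x$ for $w\in\Omega$.
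- **B3 (Bounded distortion; only for Theorem 3).** For each $z$, every entry of $q$ and $\bar q$ varies by at most a factor $\kappa\ge1$ over $\mathcal U_z\times\Omega$.

The Lipschitz conditions are needed only on a neighborhood of the values produced by $\Theta$. B1 and B2(S) are the boundedness and Lipschitz parts of Assumptions A1–A4 of Anonymous (2026). We omit their degree bounds, weight ceiling, and smoothness condition. That condition says that the layer and weight gradients of $\tilde{\mathcal L}$ are Lipschitz with constants $\mu_W$ and $\mu_{W_e}$. Both parameters and gradients are measured there in the norm $\sum_\ell\|W^{(\ell)}\|_2+\|w\|_\infty$.

In form (N), ReLU has $v_\sigma=1$. The matrix $\mathbf P$ is a nonnegative contraction that fixes $(\sqrt{d_v})_v$, so one may take

$$C_x=\sup_z\min\Big\{\|r_z\|_2,\ \sqrt{d_{v,\max}/d_{v,\min}}\;\|r_z\|_\infty\Big\},$$

where $d_{v,\min},d_{v,\max}$ bound all admissible node degrees. The first choice is free of degrees. The second avoids $\|X\|_2$, which can grow as $\sqrt N$.

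If the weights are at most $w_{\max}$, every feature attack satisfies B3 with $\kappa=(w_{\max}/w_{\min})^2$. Structural attacks confined to the support of a binary $H$, with $\epsilon_H<1$, satisfy it with an additional factor $(1+\epsilon_H)^2/(1-\epsilon_H)^2$.

### 3.5 Key Composite Quantities

The loss scale and the two Lipschitz constants are

$$\Gamma=v_WC_x(v_\sigma C_W)^K,\qquad L_W=\frac{\Gamma}{C_W},\qquad L_e=\begin{cases}K\Gamma/(2w_{\min})&\text{under (S)},\\ 2K\Gamma/w_{\min}&\text{under (N)}.\end{cases}$$

The accumulated step sizes are

$$\tau_W=\sum_{t=1}^T\eta_t,\qquad \tau_e=\sum_{t=1}^T\xi_t\prod_{j=t+1}^T(1-2\lambda\xi_j)\le\min\Big\{\sum_t\xi_t,\ \frac1{2\lambda}\Big\}.$$

The last bound follows from $2\lambda\tau_e=1-\prod_t(1-2\lambda\xi_t)$. Finally, put $\bar n=\min\{T,n\}$ and

$$s_W=K^2h\min\Big\{\frac{\Gamma\tau_W}{C_W^2},\,2h\Big\},\qquad s_e=\frac{L_e^2\tau_e}{\Gamma},\qquad \mathsf B(s)=\frac{\sqrt{\bar n\min\{\bar n,s\}}}{n}.\tag{4}$$

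The numbers $s_W$ and $s_e$ act as effective parameter counts for the two streams. Note that $\mathsf B(s)\le\min\{T/n,\sqrt{s/n}\}$.

## 4 MAIN RESULTS

We begin with the operator, then bound the gap under each threat, and end with the lower bound.

### 4.1 Exact Operator Sensitivity

For two weight vectors on the same hypergraph, define

$$\delta(w,\hat w)=\max_v\ \max_{e,f:\,H_{ve}H_{vf}>0}\ \log\frac{w_e\hat w_f}{\hat w_ew_f}.$$

Appendix A proves the following result.

**Theorem 1 (Degree-Free Operator Sensitivity).** *For every $H$ and all positive $w,\hat w$, we have $0\preceq\mathbf P\preceq I$ and*

$$\|\mathbf P(H,w)-\mathbf P(H,\hat w)\|_2\le\tanh\frac{\delta(w,\hat w)}4.\tag{5}$$

*If all weights are at least $w_{\min}$, the right side is at most $\|w-\hat w\|_\infty/(2w_{\min})$. The four-cycle attains (5) for every value of $\delta$, and the constant $1/(2w_{\min})$ is optimal.*

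**Remark 1 (Degree imbalance).** The corresponding constant in Anonymous (2026, Lemma 1) simplifies to

$$C_2=\frac1{w_{\min}}\,\frac{d_{e,\max}d_{v,\max}}{d_{e,\min}d_{v,\min}}\Big(1+\frac{w_{\max}d_{v,\max}}{w_{\min}d_{v,\min}}\Big)\ge\frac2{w_{\min}}.$$

None of these ratios is needed. Their family with sensitivity $\Theta(m)$ has $w_{\min}=1/(2m)$, so it has the largest order that its weight floor permits.

### 4.2 Structural Generalization Bound

The next two lemmas convert operator sensitivity into a restriction on the output of SGD. Appendix B contains their proofs.

**Lemma 1 (Loss sensitivity and dual gradient bounds).** *Under B1 and B2, all $\theta,\hat\theta\in\Theta$ satisfy $|\tilde{\mathcal L}(\theta,z)-\Phi_z(0)|\le\Gamma$ and*

$$|\tilde{\mathcal L}(\theta,z)-\tilde{\mathcal L}(\hat\theta,z)|\le L_W\sum_\ell\|W^{(\ell)}-\widehat W^{(\ell)}\|_2+L_e\|w-\hat w\|_\infty.\tag{6}$$

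*Moreover, $\|G_t^{(\ell)}\|_*\le L_W$ and $\|g_t\|_1\le L_e$.*

**Lemma 2 (Reachable set).** *Under B1 and B2, there is a data-independent vector $\bar w$ such that $\theta_{T+1}$ always lies in*

$$\Theta_T=\big\{\theta\in\Theta:\ \max_\ell\|W^{(\ell)}-W_1^{(\ell)}\|_*\le R_W,\ \ \|w-\bar w\|_1\le R_e\big\},$$

*where $R_W=\min\{L_W\tau_W,2hC_W\}$ and $R_e=L_e\tau_e$.*

Covering $\Theta_T$ in the norms of (6) gives the main bound (Appendix C).

**Theorem 2 (Adversarial Gap under Arbitrary Attacks).** *Assume B1 and B2.*

*(a) For all attack sets, two-stream SGD satisfies*

$$\mathrm{Gap}\le C\,\Gamma\;\mathsf B\Big(s_W+s_e\log\big(2+M/s_e\big)\Big).\tag{7}$$

*(b) If the updates are gradients of $\tilde{\mathcal L}$ and the smoothness condition of Section 3.4 holds, then also*

$$\mathrm{Gap}\le\frac{2\max\{L_W,L_e\}}n\sum_{t=1}^T(K\eta_tL_W+\xi_tL_e)\prod_{j=t+1}^T(1+\eta_j\mu_W+\xi_j\mu_{W_e}).\tag{8}$$

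**Remark 2 (Comparison with the earlier bounds).** The bounds in Theorems 2 and 3 of Anonymous (2026) are at least the right side of (8) with $L_e$ replaced by $K\Gamma C_2$. Under (S), this replacement is at least $4L_e$. Part (b), which is their argument combined with Theorem 1, therefore implies both. Part (a) is the main gain. It gives $\mathcal O(\Gamma T/n)$ with no smoothness or expansion condition, and it remains informative when $T\gg n$ and $M\gg n$.

### 4.3 Feature Generalization Bound

A general structural attack can attach a node to any hyperedge. Under B3, the hyperedges that matter to an example can be identified before training.

**Lemma 3 (Hyperedge influence).** *Assume B1, B2(N), and B3. Each example $z$ has a vector $\pi_z\ge0$ with $\sum_e\pi_z(e)\le1$ and the following property. For every set $\mathcal J$ of hyperedges, (6) holds with $\|w-\hat w\|_\infty$ replaced by*

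$$\max_{e\in\mathcal J}|w_e-\hat w_e|+\kappa^{2K+1}\sum_{e\notin\mathcal J}\pi_z(e)|w_e-\hat w_e|.$$

Hyperedges of low influence can thus be discretized coarsely. The factor $\kappa^{2K+1}$ enters the resulting bound only through its logarithm.

**Theorem 3 (Size-Free Adversarial Gap).** *Under B1, B2(N), and B3, two-stream SGD satisfies*

$$\mathrm{Gap}\le C\,\Gamma\;\mathsf B\big(s_W+s_e(1+K\log\kappa)\big).\tag{9}$$

Hold $K,h,\Gamma,w_{\min},\kappa$ fixed, and let $\xi_t=\xi\le1$ with $\xi T\ge1$. Since $s_W\le2K^2h^2$, Theorem 3 gives the following rates for any layer step sizes compatible with B1.

| Training length | Bound on the gap |
|---|---|
| $T\le n$ | $\mathcal O(\sqrt\xi\,T/n)$ |
| $n\le T\le n/\xi$ | $\mathcal O(\sqrt{\xi T/n})$ |
| $T\ge n/\xi$ | $\mathcal O(1)$ |

**Remark 3 (Weight decay).** For $\lambda>0$ we have $\tau_e\le1/(2\lambda)$, but decay can eventually violate the weight floor. Clipping the weights to $[w_{\min},w_{\max}]$ after each update enforces the floor and preserves (7) and (9), as Appendix B shows. With the constants above fixed and $\lambda\le1$, (9) then gives $\mathcal O(1/\sqrt{\lambda n})$ uniformly in $T$.

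**Matching lower bound.** All three rates in the table are attained. Appendix D gives the construction, whose numerical constants are not optimized.

**Theorem 4 (Lower Bound on the Gap).** *Let $\xi\le10^{-6}$, $\min\{\xi T,n\}\ge10^{10}$, and $\epsilon_x\in[0,1]$. There exist a hypergraph with $M\le\xi T$, an HGCN with $K=h=1$, a loss with values in $[0,1]$, a distribution $D$, and $\eta_0>0$ with the following property. Run two-stream SGD with exact feature attacks of budget $\epsilon_x$, with $\lambda=0$, $\xi_t=\xi$, and $\eta_t=\eta\in[0,\eta_0]$. Then B1, B2(N), and B3 hold with universal constants, and*

$$\mathrm{Gap}\ge c\,\mathsf B(\xi T).\tag{10}$$

*The adversarial loss is smooth along these runs, with constants $\mathcal O(1/\xi)$. For zero attack budgets, (10) also holds for a wider one-layer network that satisfies B1 and B2(S) with universal constants and has $s_W\le1$.*

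On these instances $s_e=\Theta(\xi T)$ and $M=\mathcal O(s_e)$. Hence (9), and (7) in both of its forms, are attained up to a constant.

## 5 CONCLUSION

For a fixed architecture under feature attacks, learning the hyperedge weights costs as much in the worst case as fitting about $\xi T$ parameters, however many hyperedges there are. The upper bounds need neither smoothness nor balanced degrees. We do not know whether the logarithm in (7) is necessary, and we do not claim optimal dependence on width or depth. Theorem 4 also leaves room for better rates when smoothness is held fixed as $\xi\to0$, and (8) provides such rates for short runs.

## A PROOF OF THEOREM 1

**Reduction to an angle.** Define an isometry $V_w:\mathbb R^N\to\mathbb R^{NM}$ by $(V_wx)_{ve}=x_v\sqrt{q_{ve}}$. The vectors $c_e$ with entries $(c_e)_{vf}=\sqrt{\bar q_{ve}}\,\mathbf 1\{f=e\}$ are orthonormal and do not depend on $w$. Let $\Pi$ be the orthogonal projection onto their span. Equation (1) says that $\mathbf P=V_w^\top\Pi V_w$, so $0\preceq\mathbf P\preceq I$.

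For a unit vector $x$, put $b=V_wx$ and $\hat b=V_{\hat w}x$. The only possible nonzero eigenvalues of $bb^\top-\hat b\hat b^\top$ are $\pm(1-\langle b,\hat b\rangle^2)^{1/2}$, each simple. Hence

$$|x^\top(\mathbf P-\widehat{\mathbf P})x|=|\operatorname{tr}\Pi(bb^\top-\hat b\hat b^\top)|\le\big(1-\langle b,\hat b\rangle^2\big)^{1/2},\qquad \langle b,\hat b\rangle=\sum_vx_v^2\sum_e\sqrt{q_{ve}\hat q_{ve}}.$$

**Bounding the angle.** We use the standard proof of Kantorovich's inequality. Fix $v$, draw $e$ with probability $q_{ve}$, and let $Y=(\hat q_{ve}/q_{ve})^{1/2}$. Then $\mathbb EY^2=1$, and the extreme values $y_0\le y_1$ of $Y$ satisfy $y_1/y_0\le\exp(\delta/2)$. From $\mathbb E(y_1-Y)(Y-y_0)\ge0$ we obtain

$$\sum_e\sqrt{q_{ve}\hat q_{ve}}=\mathbb EY\ge\frac{1+y_0y_1}{y_0+y_1}\ge\frac{2\sqrt{y_0y_1}}{y_0+y_1}\ge\frac1{\cosh(\delta/4)}.$$

This proves (5). The Lipschitz bound follows from $\tanh u\le u$ and $\delta\le2\|w-\hat w\|_\infty/w_{\min}$.

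**Sharpness.** Give $\{1,2\}$ and $\{3,4\}$ weight $s$, and give $\{2,3\}$ and $\{4,1\}$ weight $t\le s$. Let $\hat w$ exchange $s$ and $t$, so that $\delta=2\log(s/t)$. For $x=(1,1,-1,-1)/2$,

$$x^\top(\mathbf P-\widehat{\mathbf P})x=\frac{s-t}{s+t}=\tanh(\delta/4).$$

Taking $t=w_{\min}$ and $s\downarrow t$ shows that $1/(2w_{\min})$ is optimal. ∎

## B PROOFS OF LEMMAS 1–3

**Proof of Lemma 1.** Fix $z=(v,y)$, $a\in\mathcal U_z$, $\theta\in\Theta$, and any direction $\dot\theta$. Write

$$\partial F=\limsup_{s\downarrow0}\|F(\theta+s\dot\theta)-F(\theta)\|/s.$$

Let $\dot{\mathbf P}$ be the directional derivative of $\mathbf P$, and put $\rho=v_\sigma C_W$. We show that

$$|\mathcal L_a-\Phi_z(0)|\le\Gamma,\qquad \partial\mathcal L_a\le L_W\sum_\ell\|\dot W^{(\ell)}\|_2+L_e\|\dot w\|_\infty.\tag{11}$$

*Form (S).* Theorem 1, applied to $H'$, gives $\|\mathbf P\|_2\le1$ and $\|\dot{\mathbf P}\|_2\le\|\dot w\|_\infty/(2w_{\min})$. Therefore $\|X^{(\ell)}\|_2\le\rho^\ell C_x$ and

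$$\partial X^{(\ell)}\le\rho\,\partial X^{(\ell-1)}+\rho^\ell C_x\big(\|\dot{\mathbf P}\|_2+\|\dot W^{(\ell-1)}\|_2/C_W\big).$$

Unrolling from $\partial X^{(0)}=0$ gives (11).

*Form (N).* Differentiating (1) gives

$$w_e\frac{\partial\mathbf P_{uu'}}{\partial w_e}=\mathbf P^e_{uu'}-\tfrac12(q_{ue}+q_{u'e})\mathbf P_{uu'}.$$

Set $E^e_{uu'}=\mathbf P^e_{uu'}+\frac12(q_{ue}+q_{u'e})\mathbf P_{uu'}$. Then, entrywise,

$$|\dot{\mathbf P}|\le\frac1{w_{\min}}\sum_eE^e|\dot w_e|,\qquad \sum_eE^e=2\mathbf P.$$

Since $\mathbf P\ge0$ entrywise, the vector of row norms of $X^{(\ell)}$ is at most $\rho^\ell\mathbf P^\ell r_z$. Let $b^{(\ell)}$ be the vector obtained by applying $\partial$ to each row of $X^{(\ell)}$. Then $b^{(0)}=0$ and

$$b^{(\ell)}\le\rho\mathbf Pb^{(\ell-1)}+\rho^\ell|\dot{\mathbf P}|\mathbf P^{\ell-1}r_z+\rho^\ell\frac{\|\dot W^{(\ell-1)}\|_2}{C_W}\mathbf P^\ell r_z.$$

Unrolling and taking coordinate $v$ yields

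$$\partial\mathcal L_a\le L_W\sum_\ell\|\dot W^{(\ell)}\|_2+L_e\sum_eI_e(a,w)|\dot w_e|,\qquad I_e(a,w)=\frac1{2KC_x}\sum_{j=0}^{K-1}\big(\mathbf P^{K-1-j}E^e\mathbf P^jr_z\big)_v.\tag{12}$$

Here $I_e\ge0$ and $\sum_eI_e=(\mathbf P^Kr_z)_v/C_x\le1$. Together with the row-norm bound, this proves (11).

To finish, integrate the derivative bound along a segment of the convex set $\Theta$. Taking suprema over $a$ gives (6) and the range bound. At a point of differentiability, (11) bounds the pairing of the gradient with every direction. The duals of the spectral and $\ell_\infty$ norms are the nuclear and $\ell_1$ norms, which gives the gradient bounds. ∎

**Proof of Lemma 2.** Summing (3) gives $\|W^{(\ell)}_{T+1}-W^{(\ell)}_1\|_*\le L_W\tau_W$. This difference also has rank at most $h$ and spectral norm at most $2C_W$.

Let $\bar w_t$ be the weight trajectory from $w_1$ with all gradients set to zero. Then

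$$\|w_{t+1}-\bar w_{t+1}\|_1\le(1-2\lambda\xi_t)\|w_t-\bar w_t\|_1+\xi_tL_e.$$

Take $\bar w=\bar w_{T+1}$. The same recursion holds if both trajectories are clipped, because clipping is 1-Lipschitz in each coordinate. ∎

**Proof of Lemma 3.** Fix $a_0\in\mathcal U_z$ and set $\pi_z(e)=I_e(a_0,w_1)$. By B3, the entries of $\mathbf P^e$ and $\mathbf P$ vary by at most a factor $\kappa^2$, and those of $E^e$ by at most $\kappa^3$. Hence $I_e(a,w)\le\kappa^{2K+1}\pi_z(e)$. In (12), use this bound for $e\notin\mathcal J$ and use $\sum_eI_e\le1$ for the remaining terms. Integrate and take suprema as before. ∎

## C PROOFS OF THEOREMS 2 AND 3

### C.1 Entropy Estimates

**Lemma 4.** *A nuclear-norm ball of radius $R$, in matrices with at most $h$ rows and columns, can be partitioned into at most $\exp(ChR/\epsilon)$ cells of spectral diameter at most $2\epsilon$.*

*Proof.* Center the ball at zero. Write a member as $A=A_{-1}+\sum_{j\ge0}A_j$, where $A_j$ collects the singular values in $(2^j\epsilon,2^{j+1}\epsilon]$ and $\|A_{-1}\|_2\le\epsilon$. The rank of $A_j$ is at most $r_j=\lfloor2^{-j}R/\epsilon\rfloor$. Thus $A_j=2^{j+1}\epsilon\,UV^\top$ for contractions $U,V$ with $r_j$ columns.

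By the volume bound, each of these two sets of contractions has a $4^{-j}$-net of size at most $(3\cdot4^j)^{hr_j}$. Replace $U,V$ by net points and drop $A_{-1}$. The total error is at most $\epsilon+\sum_j4\epsilon2^{-j}=9\epsilon$. The logarithm of the number of choices is at most $\sum_j2hr_j\log(3\cdot4^j)\le ChR/\epsilon$. Rescale $\epsilon$ and assign each matrix to one approximant. ∎

**Lemma 5.** *Let $J\ge1$ be an integer, $b_j=\lceil j/J\rceil$, and $k=R/\epsilon$. An $\ell_1$ ball of radius $R$ in $\mathbb R^M$ can be partitioned into at most $\exp\{k(4+\log(2+J/k))\}$ cells, within each of which $|u_j-\hat u_j|\le2\epsilon b_j$ for all $j$. One cell suffices if $k<1$.*

*Proof.* Center the ball at zero. Round $u_j/(\epsilon b_j)$ toward zero to an integer $m_j$, and group vectors by $(m_j)_j$. The diameter claim is immediate. We have $\sum_jb_j|m_j|\le k$, which forces all $m_j=0$ when $k<1$. For any $s>0$, the number of such integer vectors is at most

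$$e^{sk}\prod_j\sum_{m\in\mathbb Z}e^{-sb_j|m|}\le\exp\Big(sk+2J\sum_{b\ge1}\frac1{e^{sb}-1}\Big).$$

Choose $e^s=2+J/k$. Then $e^{sb}-1\ge(e^s-1)e^{s(b-1)}\ge2^{b-1}J/k$, so the exponent is at most $sk+4k$. ∎

### C.2 From Entropy to the Gap

For examples $z_1,\dots,z_m$, define the empirical distance by

$$\mathsf d(\theta,\hat\theta)^2=\frac1m\sum_{i=1}^m\big(\tilde{\mathcal L}(\theta,z_i)-\tilde{\mathcal L}(\hat\theta,z_i)\big)^2.$$

**Lemma 6.** *Suppose that, for every finite list of examples and every $\alpha\in(0,1]$, the set $\Theta_T$ has a partition into at most $\exp(Cs/\alpha)$ cells of $\mathsf d$-diameter at most $7\alpha\Gamma$. Then $\mathrm{Gap}\le C'\Gamma\,\mathsf B(s)$ for a universal $C'$.*

*Proof.* Put $F_\theta(z)=\tilde{\mathcal L}(\theta,z)-\Phi_z(0)$. This subtraction changes neither (2) nor $\mathsf d$, and $|F_\theta|\le\Gamma$. Symmetrization and Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) give, for $m$ independent examples and either sign,

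$$\mathbb E\sup_{\theta\in\Theta_T}\pm\Big(\mathbb E_zF_\theta(z)-\frac1m\sum_iF_\theta(z_i)\Big)\le\frac C{\sqrt m}\,\mathbb E\int_0^{2\Gamma}\sqrt{\log\mathcal N(\Theta_T,\mathsf d,u)}\,du,$$

where $\mathcal N$ is the covering number. By hypothesis $\log\mathcal N\le C\Gamma s/u$, so the right side is at most $C\Gamma\sqrt{s/m}$. The left side is also at most $2\Gamma$.

Now condition on the sampled indices and the attack randomness, which are independent of the sample. Suppose $m\le\bar n$ distinct indices occur. Each unused example is independent of $\theta_{T+1}$ and contributes zero to the expectation in (2). By Lemma 2, the used examples contribute at most

$$\frac mn\,C\Gamma\min\{1,\sqrt{s/m}\}\le C\Gamma\,\mathsf B(s)$$

in absolute value. Averaging over the conditioning completes the proof. ∎

### C.3 The Upper Bounds

Fix $\alpha\in(0,1]$. Apply Lemma 4 to each layer with radius $R_W$ and accuracy $\alpha\Gamma/(KL_W)$. The product partition has log-size at most

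$$CK^2hL_WR_W/(\alpha\Gamma)=Cs_W/\alpha.$$

Within a cell, the layer term of (6) is at most $2\alpha\Gamma$. For the weights, put $\epsilon=\alpha\Gamma/L_e$ and $k=R_e/\epsilon=s_e/\alpha$. All cells below are intersected with $\Theta_T$.

**Proof of Theorem 2(a).** Apply Lemma 5 with $J=M$. Every $b_j$ equals one, so the weight term of (6) is at most $2\alpha\Gamma$ within a cell. The log-size is at most $Cs_e\log(2+M/s_e)/\alpha$. Lemma 6 gives (7). ∎

**Proof of Theorem 3.** Given $z_1,\dots,z_m$, let $\bar\pi=\frac1m\sum_i\pi_{z_i}$. Order the hyperedges by decreasing $\bar\pi$, so that $\bar\pi(j)\le1/j$. Put $A=\kappa^{2K+1}$ and apply Lemma 5 with $J=\lceil A^2k\rceil$. If $k<1$, there is one cell. Otherwise $J/k\le A^2+1$. In both cases the log-size is at most $Cs_e(1+K\log\kappa)/\alpha$.

Let $\Delta=w-\hat w$ for two points in one cell. For $j\le J$ we have $|\Delta_j|\le2\epsilon$, and for $j>J$ we have $|\Delta_j|\le4\epsilon j/J$. Also $\|\Delta\|_1\le2R_e$. By Cauchy–Schwarz,

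$$\frac1m\sum_i\Big(\sum_{j>J}\pi_{z_i}(j)|\Delta_j|\Big)^2\le\sum_{j>J}\bar\pi(j)\Delta_j^2\le\frac{4\epsilon}J\|\Delta\|_1\le\frac{8\epsilon^2}{A^2}.$$

Lemma 3 with $\mathcal J=\{j:j\le J\}$ now bounds the $\mathsf d$-diameter of each product cell by $(2+2+\sqrt8)\alpha\Gamma\le7\alpha\Gamma$. Lemma 6 gives (9). ∎

**Proof of Theorem 2(b).** Couple two runs, on samples differing in one example, through common indices. Let $\Delta_t$ be their distance in the norm of Section 3.4. If the sampled example is shared, smoothness gives $\Delta_{t+1}\le(1+\eta_t\mu_W+\xi_t\mu_{W_e})\Delta_t$. Otherwise, which has conditional probability $1/n$, Lemma 1 gives $\Delta_{t+1}\le\Delta_t+2(K\eta_tL_W+\xi_tL_e)$.

Take expectations, unroll from $\Delta_1=0$, and apply (6). The expected losses of the two outputs then differ at every $z$ by at most the right side of (8). Such a uniform stability bound also bounds the expected gap (Hardt et al., 2016, Theorem 2.2). ∎

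## D PROOF OF THEOREM 4

The hypergraph consists of $k$ disjoint blocks. We show that SGD detects a small label bias in each block, and then that this sensitivity forces a gap for some distribution. Until Section D.4 we take $\eta=0$. Set

$$k=\lfloor10^{-10}\min\{\xi T,n\}\rfloor,\qquad \beta_0=\max\{\sqrt\xi,\ 60\sqrt{k/n}\},\qquad \vartheta=60\xi/\beta_0.$$

Then $k\ge1$, $\beta_0\le10^{-3}$, and $2\vartheta\le120\sqrt\xi<1/8$.

### D.1 Construction and Dynamics

**Hypergraph.** Block $j$ has a center $v_j$ with feature $0$ and two leaves with features $\pm2\sqrt2$. Each leaf forms a pair hyperedge with the center, with weight $w_\pm$ initialized at $1/\sqrt2$. Add one isolated pair with zero features and unit weight. Thus $M=2k+1\le\xi T$. Use the identity activation and the scalar layer weight $W=1$.

Within a block, write $(w_+,w_-)=\rho\,(\sin(\frac\pi4+\alpha),\cos(\frac\pi4+\alpha))$. Initially $\rho=1$ and $\alpha=0$. Since $w_\pm/(w_++w_-)=(1\pm\tan\alpha)/2$, Equation (1) gives $\mathbf P_{v_jv_j}=1/2$ and the clean prediction

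$$f(\alpha)=\sqrt{1+\tan\alpha}-\sqrt{1-\tan\alpha}.$$

The function $f$ is odd, and $1\le f'\le2$ on $[-\frac12,\frac12]$.

**Loss.** Let $\chi$ equal $1$ on $[-f(\vartheta),f(\frac18)]$, vanish outside $(-f(2\vartheta),f(\frac14))$, and interpolate linearly on the two remaining intervals. The smoothed ramp $\varphi(u)=\int_u^\infty\chi$ is nonincreasing, 1-Lipschitz, and takes values in $[0,\frac34]$.

For a prediction $\hat y$ and a label $y=\pm1$, use the loss $\varphi(y\hat y+\epsilon_x/2)$. An optimal attack changes the center's feature by $-y\epsilon_x$. The adversarial loss is therefore $\varphi(yf(\alpha))$.

**Distributions.** For $p\in[\frac1{4k},\frac1{2k}]$ and $\beta\in[0,\beta_0]$, let $D_{p,\beta}$ give probability $p(1+y\beta)/2$ to each example $(v_j,y)$. Put the remaining mass on one labeled node of the isolated pair. Its adversarial loss is the constant $\varphi(0)$.

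**Dynamics.** An update at $(v_j,y)$, which we call a *visit*, changes only block $j$. The gradient is orthogonal to $(w_+,w_-)$. With $\omega=\xi\chi(yf(\alpha))f'(\alpha)$, the update is exactly

$$\alpha\leftarrow\alpha+y\arctan(\omega/\rho^2),\qquad \rho^2\leftarrow\rho^2+\omega^2/\rho^2.\tag{13}$$

A block moves only when $|\alpha|<1/4$, and then $\alpha$ changes by at most $2\xi$. Hence $|\alpha|\le1/4+2\xi$ and $\rho\ge1$ on every run.

Let $\Omega$ be the convex set on which all weights are at least $1/4$ and each block has $w_+/w_-\in[\frac14,4]$. All iterates lie in its interior. B1, B2(N), and B3 hold with $C_W=2$, $w_{\min}=1/4$, $v_\sigma=v_W=1$, $C_x=5/2$, and $\kappa=4$.

For the final angle $\alpha$ of block 1, define $\phi$ and $\psi$ by

$$\varphi(yf(\alpha))-\varphi(0)=\phi-y\psi\qquad(y=\pm1).$$

Then $\psi=\frac12\int_{-f(\alpha)}^{f(\alpha)}\chi$, $|\psi|\le3/8$, and $|\phi\pm\psi|\le1/2$. If $\alpha\ge1/8$, then $\psi\ge1/16$.

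### D.2 SGD Detects the Bias

**Lemma 7.** *For every $p\in[\frac1{4k},\frac1{2k}]$, we have $\mathbb E_{p,0}\psi=0$ and $\mathbb E_{p,\beta_0}\psi\ge1/32$.*

*Proof.* Flipping all labels in the block negates $\alpha$ in (13), which proves the first claim. Now let $\beta=\beta_0$.

*The sample.* Let $n_1$ be the number of sample points in block 1, and let $Y_1$ be the sum of their labels. Their means are $np$ and $np\beta_0$, and both variances are at most $np$. Since $np\beta_0^2\ge900$, Chebyshev's inequality gives

$$|n_1-np|\le np/2,\qquad Y_1\ge np\beta_0/2$$

except with probability $0.01$. Condition on such a sample, and continue SGD beyond time $T$ for the analysis. The labels at successive visits are independent, with mean $\hat\beta=Y_1/n_1\ge\beta_0/3$.

Put $\nu=\lceil5000/\xi\rceil$. During the first $2\nu$ visits, $\rho^2\le1+8\nu\xi^2\le2$. Hence $\gamma=\arctan(\xi f'(\alpha)/\rho^2)$ lies in $[\xi/4,2\xi]$.

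*The first $\nu$ visits.* While $\alpha\in[-\vartheta,2\vartheta]$, a positive label raises $\alpha$ by $\gamma$ and a negative label lowers it by at most $\gamma$. Let $V=\exp(-5\alpha/\vartheta)$ and $x=5\gamma/\vartheta\in[\beta_0/48,\beta_0/6]$. One visit multiplies $V$, in conditional expectation, by at most

$$\mathbb Ee^{-xy}\le1-\hat\beta x+x^2\le1-\beta_0^2/288.$$

Initially $V=1$, and $V\ge e^5$ when $\alpha\le-\vartheta$. By optional stopping, the probability that the first exit from the interval occurs within $\nu$ visits and at the lower end is at most $e^{-5}$. Inside the interval $V\ge e^{-10}$, so the probability of no exit within $\nu$ visits is at most $e^{10}\exp(-\nu\beta_0^2/288)\le e^{-7}$.

*The next $\nu$ visits.* Once $\alpha\ge2\vartheta$, negative labels have zero gradient, and $\alpha$ never decreases again. By Hoeffding's inequality, at least $\nu/4$ of visits $\nu+1,\dots,2\nu$ have positive labels, except with probability $e^{-\nu/8}<0.01$. Each raises $\alpha$ by at least $\xi/4$ while $\alpha\le1/8$. Since $\nu\xi/16>1/8$, we then have $\alpha\ge1/8$ from visit $2\nu$ onward.

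*The number of visits.* The number of visits by time $T$ is binomial with mean $Tn_1/n\ge T/(8k)\ge4\nu$. By Chebyshev's inequality, it is at least $2\nu$ except with probability $1/\nu<0.01$.

The failure probabilities sum to less than $0.05$. Therefore $\mathbb E\psi\ge0.95/16-0.05\cdot3/8>1/32$. ∎

### D.3 From Detection to a Gap

Let $\mathcal G(p,\beta)$ be the expectation inside the absolute value in (2). The blocks are exchangeable, so

$$\mathcal G(p,\beta)=k\,\mathbb E\Big[p(\phi-\beta\psi)-\frac{n_1\phi-Y_1\psi}n\Big]=\frac kn\,\mathbb E\big[(Y_1-\beta n_1)\psi-(n_1-np)(\phi-\beta\psi)\big].$$

Given the sampled indices, the final state of block 1 depends only on which sample points lie in that block and on their labels. Each such pattern has probability

$$p^{n_1}(1-p)^{n-n_1}\Big(\frac{1+\beta}2\Big)^{(n_1+Y_1)/2}\Big(\frac{1-\beta}2\Big)^{(n_1-Y_1)/2}.$$

Use the coordinates $s=\operatorname{artanh}\beta$ and $u=\log\frac p{1-p}$. The logarithmic derivatives of this probability in $s$ and $u$ are $Y_1-\beta n_1$ and $n_1-np$. The loss does not depend on $(p,\beta)$, so differentiating the finite sums gives

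$$\mathcal G=\frac kn\Big(\frac{\partial}{\partial s}\mathbb E\psi-\frac{\partial}{\partial u}\mathbb E[\phi-\beta\psi]\Big).$$

Average this identity over the rectangle of admissible $(s,u)$. Its $s$-side has length $\operatorname{artanh}\beta_0\le2\beta_0$, so by Lemma 7 the first derivative has average at least $1/(64\beta_0)$. Its $u$-side has length at least $\log2$, and $|\phi-\beta\psi|\le1/2$, so the second derivative has average at most $1/\log2$. Since $\beta_0\le10^{-3}$, some $(p,\beta)$ satisfies

$$\mathcal G(p,\beta)\ge\frac kn\Big(\frac1{64\beta_0}-\frac1{\log2}\Big)\ge\frac k{128\,n\beta_0}=\frac{\sqrt k}{128\,n}\min\Big\{\sqrt{k/\xi},\ \frac{\sqrt n}{60}\Big\}.$$

Finally, $k\ge c\min\{\xi T,\bar n\}$ and $k/\xi\ge c\bar n$. This proves (10) for $\eta=0$.

### D.4 Positive Layer Steps and the Spectral Form

For $W\in[\frac12,2]$, the adversarial loss at a center is

$$\varphi\big(yWf(\alpha)+(1-W)\epsilon_x/2\big).$$

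The same formula with $f=0$ holds on the isolated pair. As a function of the block weights, $f(\alpha)$ has bounded first and second derivatives on $\Omega$. The function $\chi$ has Lipschitz constant at most $1/\vartheta\le1/\xi$. The gradient of the adversarial loss is therefore $\mathcal O(1/\xi)$-Lipschitz on $[\frac12,2]\times\Omega$.

There are finitely many samples and index sequences. Each resulting trajectory is continuous in $\eta$ at $\eta=0$, where it lies in the interior of this domain. Hence, for some $\eta_0>0$ and all $\eta\le\eta_0$, the assumptions persist and the gap is at least half its value at $\eta=0$.

For the spectral form, take zero attack budgets. Place the features of block $j$ in coordinate $j$ of $\mathbb R^k$, initialize $W=I_k$, and let the loss at $v_j$ read output coordinate $j$. The loss on the isolated pair may read any coordinate. Then $\|X\|_2=4$, so B2(S) holds with $C_x=4$ and $v_\sigma=v_W=1$. At $\eta=0$ the weight dynamics and the gap are unchanged. The same continuity argument applies, and decreasing $\eta_0$ ensures $s_W\le1$. ∎
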